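# *How Long Is the Magic Word?* The Control Capacity of Random Transformers with Large Vocabularies

Claude

*Autonomous unpublished manuscript*

## Abstract

Short prompts can steer a language model to outputs that it would otherwise never produce. We compute how many outputs they reach in a complete random decoder, with any fixed depth, $H$ softmax heads per attention sublayer, MLPs, residual connections and normalization. The weights are independent Gaussians, the readout is untied, and decoding is greedy. The context and all lengths are fixed, the vocabulary size $V$ tends to infinity, and the head dimension grows faster than $\ln V$.

A scalar recursion assigns a capacity $\gamma\in(0,1)$ to the architecture. When $k$ divides $rH$, prompts of $k$ tokens reach $V^{D+o(1)}$ outputs of length $r$, where $D$ is an explicit function of $\gamma,k,r$ that is symmetric in $k$ and $r$. For every $k$, almost all outputs are reachable if $r/k\le\gamma-1/H$, and almost none if $r/k>\gamma$. For single-token outputs and $k$ dividing $H$, we find the exponent of the $k$-$\epsilon$ controllability curve and the length beyond which every token is reachable. Finally, a search that makes $V^\nu$ forward passes, $0<\nu\le1$, and observes attention weights attains the rate $\nu\gamma-O(1/H)$. No search with that budget exceeds $\nu\gamma$.

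## 1 Introduction

For most users of a language model, the prompt is the only available control input. Bhargava, Witkowski, Looi and Thomson [1] built a control theory on this observation. They prepend a control sequence $\mathbf u$ of at most $k$ tokens to an imposed state $\mathbf x_0$ and ask which outputs become reachable.

Their experiments on Falcon and Llama models show that very short prompts are powerful. Ten tokens elicit the true next token at least 97% of the time. Tokens of very low prior likelihood can often be made the most likely, and the failure rate appears to fall log-linearly in $k$. Their theorem excludes certain outputs of a single attention head. It does not show that any output is reachable, and they leave networks with several layers and nonlinearities open.

Three questions run through their work:

1. **Size:** How much output can $k$ control tokens dictate?
2. **Scaling:** What law does the failure rate follow as $k$ grows?
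3. **Cost:** How much computation does it take to find a successful prompt?

We answer these questions for transformers with Gaussian weights, in the limit of a large vocabulary. Nothing in such a network has been designed or trained to obey a prompt, so whatever controllability it has comes from the architecture.

### 1.1 Contribution

All results concern the model and the limit of Section 3. The weights are independent Gaussians and decoding is greedy. The depth, the number of heads $H$, the context and the lengths are fixed, while the head dimension is much larger than $\ln V$.

Our main result, Theorem 4.3, bounds the number of reachable outputs from both sides. The exponents match whenever $k$ divides $rH$. They depend on the architecture through one number $\gamma$, and they do not depend on $\mathbf x_0$. Up to a rounding error of $1/H$, each control token buys exactly $\gamma$ tokens of typical output.

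Section 5 treats scaling and cost. Theorem 5.1 gives the $k$-$\epsilon$ law for single tokens when $k$ divides $H$. Theorem 5.2 determines the trade-off between prompt length and computation, up to $O(1/H)$. In particular, $V$ forward passes do nearly as well as a search through all $V^k$ prompts. Proposition 5.3 shows that a chain of thought of bounded length raises the threshold $\gamma k$ by at most one token.

## 2 Related Work

**Bounds on reachable sets:** Control-theoretic treatments of language models go back to [1] and Soatto et al. [2]. Cheng et al. [3] estimate reachable sets by sampling. The closest theoretical work is by Meyer et al. [4, 5], who bound the number of accessible outputs by packing arguments. Under a finite-precision assumption, [5] shows that the length up to which all outputs can be accessible is at most linear in the prompt length. These bounds hold for arbitrary weights, but they come without matching lower bounds. For token prompts, plain counting gives slope at most $1$. Yu et al. [6] study the complexity and the limitations of token prompts. We know of no earlier matching bounds for token prompts in a deep transformer whose weights were not designed for the purpose.

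**Empirical laws:** Fort [7] proposed a linear law between attack length and controllable output length. He measured about eight substituted tokens per output token in a 70M-parameter model. Schwarzschild et al. [8] use the ratio of output length to prompt length to measure memorization. Ben-Tov, Geva and Sharif [9] observed that suffixes found by the GCG attack [10] take over the attention of later positions. We borrow their term *hijacking*. Our optimal prompts use an extreme form of this mechanism.

**Continuous inputs:** Soft prompts are universal for suitably constructed transformers [11] and for certain random ones [12]. Small continuous perturbations also flip the outputs of random feedforward networks [13, 14]. These arguments move freely in the input space, which a token prompt cannot do.

**Methods:** Kernel recursions for wide networks and Gaussian limits of attention scores are standard [15, 16]. Our parameter $1-\gamma$ is a worst-case version of the self-similarity of a word across contexts [17]. Our upper bound uses Gallager's device from channel coding [18]. Our search follows the greedy strategy for generalized random energy models [19, 20].

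## 3 Control Theory for Gaussian Transformers

**Notation:** The vocabulary is $\mathcal V=\{1,\dots,V\}$. Bold letters are token sequences, $+$ is concatenation, and $\mathbf y_{<t}=(y_1,\dots,y_{t-1})$. We write $\hat X=X/\|X\|$, $[n]=\{1,\dots,n\}$ and $\Lambda=\sqrt{2\ln V}$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $V\to\infty$.

**Definition 3.1 (Gaussian Transformer).** Let $d=Hd_h$ and $d'\ge d$. Each token $a$ has an embedding $E_a\in\mathbb R^d$ and a readout vector $w_a\in\mathbb R^d$. On input $\mathbf s=(s_1,\dots,s_n)$, set $X_i=E_{s_i}$ and apply $L$ sublayers. Each has its own weights and is of one of two kinds, and at least one is an attention sublayer.

- An **attention sublayer**, with gains $\alpha_\ell,\beta_\ell>0$, computes
$$S^h_{ij}=\frac{\beta_\ell}{\sqrt{d_h}}\big\langle R_iW^h_q\hat X_i,\,R_jW^h_{\rm key}\hat X_j\big\rangle,\qquad A^h_{ij}=\frac{e^{S^h_{ij}}}{\sum_{j'\le i}e^{S^h_{ij'}}}\quad(j\le i),$$
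$$X_i\leftarrow X_i+\frac{\alpha_\ell}{\sqrt H}\sum_{h=1}^HW^h_oW^h_v\sum_{j\le i}A^h_{ij}\hat X_j .$$
The $R_i$ are deterministic orthogonal matrices, such as rotary position encodings or the identity.

- An **MLP sublayer**, with a Lipschitz activation $\sigma_\ell$, computes
$$X_i\leftarrow X_i+d'^{-1/2}\,W_2\,\sigma_\ell(W_1\hat X_i).$$

The final state is $F(\mathbf s)=\hat X_n$, and the logit of token $a$ is $z_a(\mathbf s)=\langle w_a,F(\mathbf s)\rangle$.

All weights are independent centered Gaussians. The entries of $W_q^h,W_{\rm key}^h\in\mathbb R^{d_h\times d}$, $W_1\in\mathbb R^{d'\times d}$ and $w_a$ have variance $1$. Those of $W_v^h\in\mathbb R^{d_h\times d}$ have variance $1/d_h$. Those of $W_o^h\in\mathbb R^{d\times d_h}$, $W_2\in\mathbb R^{d\times d'}$ and $E_a$ have variance $1/d$. The weights other than the $w_a$ form the *body*.

This is a pre-norm decoder with RMS normalization and fan-in initialization, rescaled so that normalized vectors have length one.

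**Definition 3.2 (Reachable Set and Failure Rate, after [1]).** A prompt $\mathbf u$ *generates* $\mathbf y\in\mathcal V^r$ if $y_t=\arg\max_a z_a(\mathbf u+\mathbf x_0+\mathbf y_{<t})$ for every $t\in[r]$. The reachable set $\mathcal R^k_r(\mathbf x_0)$ consists of the $\mathbf y\in\mathcal V^r$ generated by some $\mathbf u$ with $|\mathbf u|\le k$. The failure rate is
$$\epsilon(k,r)=1-|\mathcal R^k_r(\mathbf x_0)|/V^r .$$

Thus $\epsilon(k,r)$ is the least $\epsilon$ for which the model is $k$-$\epsilon$ controllable on the dataset $\{\mathbf x_0\}\times\mathcal V^r$.

**Standing assumptions:** We fix $L$, $H$, the gains, the activations, the integers $k,r\ge1$ and a nonempty state $\mathbf x_0$. We let $V\to\infty$ with $d_h/\ln V\to\infty$. The width may therefore be far smaller than the vocabulary.

## 4 The Control Capacity Theorem

### 4.1 Preliminaries

For an MLP sublayer, let $\psi_\ell(q)=\mathbb E[\sigma_\ell(N)\sigma_\ell(N')]$, where $N,N'$ are standard normal with correlation $q$.

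**Definition 4.1 (Control Capacity).** For $q\in[0,1]$, start from $v_0=1$, $m_0=0$ and $c_0(q)=1$. At an attention sublayer put
$$v_\ell=v_{\ell-1}+\alpha_\ell^2,\qquad m_\ell=m_{\ell-1}+\alpha_\ell^2\frac{m_{\ell-1}}{v_{\ell-1}},\qquad c_\ell(q)=c_{\ell-1}(q)+\alpha_\ell^2\Big(q+(1-q)\frac{m_{\ell-1}}{v_{\ell-1}}\Big).$$
At an MLP sublayer, update each $\zeta\in\{v,m,c(q)\}$ by $\zeta_\ell=\zeta_{\ell-1}+\psi_\ell(\zeta_{\ell-1}/v_{\ell-1})$. Set
$$\kappa(q)=\frac{c_L(q)}{v_L},\qquad \rho_0=\frac{m_L}{v_L},\qquad\rho=\kappa(0),\qquad \gamma=1-\rho .$$
We call $\gamma$ the *control capacity*.

Here $v_\ell$ is the largest possible squared norm of a residual vector, and $m_\ell$ is the smallest possible inner product of two such vectors. The number $\rho$ is the smallest possible cosine between the final states of two sequences that end in the same token. Appendices B and D make these statements precise.

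By the Hermite expansion, $\psi_\ell$ is a power series with nonnegative coefficients, and $\psi_\ell'(1)=\mathbb E\,\sigma_\ell'(N)^2<\infty$ [15]. Induction on $\ell$ gives $0\le m_\ell\le c_\ell(0)-1$ and $c_\ell(1)=v_\ell$. It also shows that $\kappa$ is convex, Lipschitz and strictly increasing. Hence $0\le\rho_0<\rho<1$. The function $\kappa$ does not depend on $H$.

The prompts that attain the capacity divide the attention heads among their tokens.

**Definition 4.2 (Hijacking Prompt).** A *slot* is a pair $(t,h)\in[r]\times[H]$. An *assignment* is a surjection $\pi$ from the slots onto $[k]$. In the sequence $\mathbf u+\mathbf x_0+\mathbf y_{<r}$, with $|\mathbf u|=k$, let $i_t=k+|\mathbf x_0|+t-1$ be the position that predicts $y_t$. The prompt $\mathbf u$ is *$\eta$-hijacking* for $\pi$ and $\mathbf y$ if, in every attention sublayer and every head $h$,
$$A^h_{jj}\ge1-\eta\quad(j\in[k]),\qquad A^h_{i_t,\pi(t,h)}\ge1-\eta\quad(t\in[r]).$$

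### 4.2 The theorem and its motivation

A token must reach a logit of about $\Lambda$ to beat the rest of the vocabulary. Only a fraction $\gamma$ of the variance of that logit responds to the prompt. A favorable prompt therefore forces a typical token with probability about $V^{-1/\gamma}$, and $r$ such tokens with probability about $V^{-r/\gamma}$. There are $V^k$ prompts, which suggests the threshold $r=\gamma k$.

For real $b>0$, define
$$D(b,r)=\begin{cases}r,& r\le\gamma b,\\[2pt] \dfrac{2\sqrt{\gamma br}-\gamma(b+r)}{1-\gamma},&\gamma b\le r\le b/\gamma,\\[6pt] b,& b\le\gamma r.\end{cases}\tag{1}$$
The middle expression also equals $r-(\sqrt r-\sqrt{\gamma b})^2/\rho$. Let
$$k_H=\frac{rH}{\lceil rH/k\rceil}.$$
Then $k_H\le k$, with equality when $k$ divides $rH$, and always $r/k_H<r/k+1/H$.

**Theorem 4.3 (Control Capacity Theorem, proved in Appendices C and E).** *Under the standing assumptions, for every $\theta>0$, w.h.p.*
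$$V^{D(k_H,r)-\theta}\;\le\;|\mathcal R^k_r(\mathbf x_0)|\;\le\;V^{D(k,r)+\theta}.$$
*In particular, if $k$ divides $rH$, then $\log_V|\mathcal R^k_r(\mathbf x_0)|\to D(k,r)$ in probability. Moreover, in probability,*
$$\epsilon(k,r)\to0\ \text{ if }r<\gamma k_H,\qquad\epsilon(k,r)\to1\ \text{ if }r>\gamma k .$$

**Remark 4.4.** Without MLPs, $\gamma=\sum_\ell\alpha_\ell^2/(1+\sum_\ell\alpha_\ell^2)$. For one attention sublayer with $\alpha=1$, followed by an MLP with $\sigma=\sqrt2\,\mathrm{ReLU}$, we get $\rho=(1+\psi(1/2))/3$ and $\gamma\approx0.464$.

**Proof Summary:** Whatever the attention patterns are, the final states of all bounded-length sequences ending in a given token lie in one spherical cap. The cosine of its angular radius is $\sqrt\rho-o(1)$. The upper bound treats the $V^k$ prompts as a code inside this cap.

For the lower bound, the residual stream preserves enough token identity to give each score in Definition 4.2 an independent Gaussian component. Hijacking prompts therefore make up a $V^{-o(1)}$ fraction of the candidates, and restricting to them costs nothing in the exponent. On these prompts the logits form a Gaussian field with covariance $\kappa$. Convexity of $\kappa$ and Slepian's inequality show that this field attains the cap bound. A rigidity argument then shows that the best prompt wins all $r$ decoding steps at once.

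**Discussion of Theorem 4.3:** The exponent $D$ is symmetric in its arguments, in a way that recalls the duality between controllability and observability. Suppose that $k$ divides $rH$. If $r<\gamma k$, almost every output has a prompt. If $k<\gamma r$, there are $V^{k-o(1)}$ distinct outputs, so the output can carry essentially all the information in the prompt. Between these thresholds both counting bounds, $V^r$ and $V^k$, are too large by a power of $V$.

The proof also gives a decomposition of the kind that [1] asks for in nonlinear networks. For each last token there is one direction, the axis of the cap, along which no bounded-length prompt can remove the state's component. Hijacking prompts exploit the remaining variance as fully as their number allows.

## 5 The $k$-$\epsilon$ Law and the Cost of Control

### 5.1 Methods

Like the greedy back-generation of [1], our search fixes one token at a time. It differs by keeping only hijacking prompts, and by scoring a partial prompt through random completions. One forward pass on $\mathbf u+\mathbf x_0+\mathbf y_{<r}$ reveals the attention weights and the score
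$$\Phi(\mathbf u)=(\gamma r)^{-1/2}\sum_{t=1}^r z_{y_t}(\mathbf u+\mathbf x_0+\mathbf y_{<t}).$$

> **Algorithm 1: Greedy Hijacking Search**
>
> **Require:** $\mathbf x_0$, $\mathbf y$, an assignment $\pi$, a tolerance $\eta$, and disjoint alphabets $\mathcal A_1,\dots,\mathcal A_k$ (chosen in Appendix F.2).
>
> Start from the empty prefix $\mathbf v$. For $j=1,\dots,k$:
> 1. For each $a\in\mathcal A_j$, run the model on $\lceil\ln^4V\rceil$ independent uniform completions of $\mathbf v+a$ in $\mathcal A_1\times\dots\times\mathcal A_k$.
> 2. Keep $a$ if at least a fraction $\frac32\cdot4^{-j}/\ln V$ of its completions are $\eta$-hijacking. If no token is kept, report failure.
> 3. Append to $\mathbf v$ the kept token whose hijacking completions have the largest average score.
>
> **Return** $\mathbf v$.

### 5.2 Results

**Single-token targets:** This is the setting of the experiments in [1]. Put
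$$I(k)=\frac{(\sqrt{\gamma k}-1)^2}{\rho},\qquad k_{\rm all}=\frac{1+\sqrt\rho}{1-\sqrt\rho}.$$

**Theorem 5.1 ($k$-$\epsilon$ Law, proved in Appendix F.1).** *Under the standing assumptions, let $k$ divide $H$. With $o(1)$ understood in probability:*

*(a) If $k<1/\gamma$, then $1-\epsilon(k,1)=V^{-I(k)+o(1)}$.*

*(b) If $1/\gamma<k<k_{\rm all}$, then $\epsilon(k,1)=V^{-I(k)+o(1)}$.*

*(c) If $k>k_{\rm all}$, then w.h.p. every token of the vocabulary is reachable.*

In this model the curve is not exactly log-linear. In regime (b), it is $\sqrt{\ln(1/\epsilon)}$ that is asymptotically affine in $\sqrt k$. Take the one-block network of Remark 4.4 with $32$ heads. Two tokens reach a vanishing fraction of the vocabulary, four miss a fraction of about $V^{-0.244}$, and eight reach every token.

**Prior rank:** Suppose that $1/\gamma$ is not an integer and that $\lceil1/\gamma\rceil$ divides $H$. By Theorems 4.3 and 5.1, all but $o(V)$ tokens have a shortest prompt of length exactly $\lceil1/\gamma\rceil$. The typical required length is therefore the same in every band of prior ranks of width proportional to $V$. This agrees qualitatively with the insensitivity to rank reported in [1].

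**Cost of control:** Let $\omega_H=1-\kappa(1-1/H)$, which is at most $\kappa'(1)/H$.

**Theorem 5.2 (Length and Computation, proved in Appendices F.2 and C).** *Under the standing assumptions, let $0<\nu\le1$ and let $\mathbf y$ be uniform in $\mathcal V^r$, independent of the weights.*

*(a) If $r/k<\nu\gamma-\omega_H/\gamma$, then Algorithm 1, with suitable parameters, makes at most $V^\nu$ forward passes for large $V$. W.h.p. it returns a prompt of length at most $k$ that generates $\mathbf y$.*

*(b) If $r/k>\nu\gamma$, then every algorithm that reads only $O(V^\nu)$ of the embeddings $E_a$ w.h.p. fails to return such a prompt, even if it knows all the other weights. This includes every algorithm that makes $O(V^\nu)$ forward passes on inputs of bounded length.*

Up to the $O(1/H)$ term, a budget of $N\le V$ passes thus suffices exactly when $\gamma k\ln N>r\ln V$. Doubling the prompt length replaces the required budget by its square root.

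**Chain of thought:** The system of [1] also allows the controller to interleave its own tokens with generated ones before the output is read.

**Proposition 5.3 (proved in Appendix C).** *Under the standing assumptions, fix $T$. Let the controller arrange $\mathbf x_0$, at most $k$ control tokens and at most $T$ greedily generated tokens in any order. Let the next $r$ generated tokens be the output. If $r>\gamma k+1$, the fraction of $\mathcal V^r$ reachable in this way tends to $0$ in probability.*

## 6 Discussion

In a Gaussian transformer with a large vocabulary, one number governs the size of the reachable set, the $k$-$\epsilon$ curve and the cost of search. Magic words of bounded length exist before any training. Taking over the attention heads and sharing them among the control tokens is an optimal way to build them, up to rounding.

The limit matters. A hijacking prompt must meet a constraint in every head of every attention sublayer, and the cost of doing so is negligible only when $\ln V$ is large relative to the number of constraints. Existing models are not in this regime. Our formulas solve an idealized model and are not numerical predictions for trained checkpoints.

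Several problems remain open:

- **Many Heads:** What is the capacity when $H$ grows like $\ln V$, so that hijacking consumes part of the prompt's entropy?
- **Trained Weights:** Does the minimal self-similarity of final states predict the rates measured in [7, 8]?
- **Worst-Case States:** Our lower bounds hold for each fixed $\mathbf x_0$. How well can a state chosen with knowledge of the weights resist control?
- **Rounding:** What is the exact exponent when $k$ does not divide $rH$?

## A Gaussian Background

We use the following standard facts. See [21] for (G1)–(G3).

- **(G1) Tails.** For a standard normal $N$ and fixed $x>0$, we have $V^{-x^2-o(1)}\le\Pr(N\ge x\Lambda)\le V^{-x^2}$. Hence, for fixed $b>0$ and $0<\theta<1$, the maximum of $V^{b-o(1)}$ independent standard normals is below $(1-\theta)\sqrt b\,\Lambda$ with probability at most $\exp(-V^{\Omega(1)})$. Also, $\mathbb E\exp\big(\frac{1-\theta}2\chi_j^2\big)=\theta^{-j/2}$.
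- **(G2) Bernstein's inequality.** An average of $N$ i.i.d. variables of bounded subexponential norm deviates from its mean by more than $\delta\le1$ with probability at most $2e^{-cN\delta^2}$. This covers bounded variables and products of two subgaussian variables.
- **(G3) Slepian's inequality.** Let $Z,Z'$ be centered Gaussian vectors with equal variances and $\mathbb EZ_iZ_j\le\mathbb EZ_i'Z_j'$ for all $i,j$. Then $\Pr(\max Z<x)\le\Pr(\max Z'<x)$ for all $x$.
- **(G4) Schur's theorem.** The entrywise product $\circ$ of positive semidefinite matrices is positive semidefinite. Hence $\circ$ is monotone in each factor on such matrices.

Throughout, $n$ is a fixed bound on the lengths of all sequences. We allow the input alphabet to be enlarged by $V^{O(1)}$ *auxiliary tokens*. These have independent embeddings of the same law, have no readout vectors, and are never generated.

## B The Geometry of Hidden States

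**Lemma B.1.** *W.h.p. over the body, the following hold for all sequences $\mathbf s,\mathbf s'$ and positions $i,i'$, with a deterministic uniform error. Primes refer to $\mathbf s'$. Initially $\langle X_i,X'_{i'}\rangle=\mathbf 1[s_i=s'_{i'}]+o(1)$. An attention sublayer increases this inner product by*
$$\frac{\alpha_\ell^2}H\sum_h\sum_{j,j'}A^h_{ij}A'^h_{i'j'}\langle\hat X_j,\hat X'_{j'}\rangle+o(1),\tag{2}$$
*and an MLP sublayer increases it by $\psi_\ell(\langle\hat X_i,\hat X'_{i'}\rangle)+o(1)$. Consequently, after $\ell$ sublayers:*

*(i) $1-o(1)\le\|X_i\|^2\le v_\ell+o(1)$.*

*(ii) The Gram matrix of any bounded number of residual vectors dominates the matrix $(\mathbf 1[\text{same token}])$ in the semidefinite order, up to $o(1)$.*

*(iii) $\langle X_i,X'_{i'}\rangle\ge m_\ell-o(1)$. If $s_i=s'_{i'}$, then $\langle X_i,X'_{i'}\rangle\ge c_\ell(0)-o(1)$.*

*Proof.* Let $\delta=(\ln V/d_h)^{1/4}$, so that $\delta\to0$ and $d_h\delta^2/\ln V\to\infty$. Suppose $W$ has $N\ge d_h$ rows and independent Gaussian entries of variance $1/N$. For fixed vectors of bounded norm, (G2) gives
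$$|\langle Wx,Wx'\rangle-\langle x,x'\rangle|\le\delta,\qquad|\langle Wx,x''\rangle|\le\delta,$$
except with probability smaller than every power of $1/V$. The same estimate handles the embeddings.

Condition on the earlier sublayers. There are only $V^{O(1)}$ residual vectors, so union bounds apply. Use the estimate first for the $W_v^h$, and then for the $W_o^h$ one head at a time. The maps $W_o^hW_v^h$ preserve the inner products of the vectors $\hat X_j$ up to $o(1)$. Up to $o(1)$, their images of these vectors are orthogonal to all incoming residual vectors and to the images under other heads. Each row of $A^h$ is a probability vector, so (2) follows.

For an MLP, (G2) gives $d'^{-1}\langle\sigma_\ell(W_1\hat X),\sigma_\ell(W_1\hat X')\rangle=\psi_\ell(\langle\hat X,\hat X'\rangle)+o(1)$. Now apply the estimate above to $W_2$.

Both increments are positive semidefinite kernels, with diagonals at most $\alpha_\ell^2$ and $\psi_\ell(1)$ respectively. This proves (i) and (ii).

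We prove (iii) by induction. By (i) and $m_{\ell-1}\ge0$, all incoming cosines are at least $m_{\ell-1}/v_{\ell-1}-o(1)$. For equal tokens they are at least $c_{\ell-1}(0)/v_{\ell-1}-o(1)$. So (2) is at least $\alpha_\ell^2m_{\ell-1}/v_{\ell-1}-o(1)$. The MLP step follows because $\psi_\ell$ is continuous on $[-1,1]$ and nondecreasing on $[0,1]$. ∎

Call a body *regular* if the conclusions of Lemma B.1 hold.

**Lemma B.2 (Cap Lemma).** *For a regular body and each token $a$, there is a unit vector $e$, determined by the body and $a$, such that $\langle F(\mathbf s),e\rangle\ge\sqrt\rho-o(1)$ for all $\mathbf s$ ending in $a$.*

*Proof.* By (i) and (iii), these final states have pairwise inner products at least $\rho-o(1)$. Let $\mu$ be the point of least norm in their convex hull. Then $\|\mu\|^2\ge\rho-o(1)$, and minimality gives $\langle F(\mathbf s)-\mu,\mu\rangle\ge0$. Take $e=\mu/\|\mu\|$. ∎

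## C Upper Bounds on the Reachable Set

Fix a small $\theta>0$. Let $\mathcal M$ be the event that $\max_az_a(\mathbf s)\ge(1-\theta)\Lambda$ for every sequence $\mathbf s$. Given the body, the $V$ logits at $\mathbf s$ are independent standard normals. By (G1) and a union bound, $\mathcal M$ holds w.h.p.

**Lemma C.1.** *Fix a regular body and distinct tokens $a_1,\dots,a_j$. Let $\mathcal U$ be an index set of size $O(V^b)$. For $u\in\mathcal U$ and $t\in[j]$, let $\mathbf s_t(u)$ be a sequence whose last token depends only on $t$. Suppose these sequences are chosen independently of $w_{a_1},\dots,w_{a_j}$. Then, for fixed $\lambda\in(0,1]$ and large $V$,*
$$\Pr\big(\exists u\ \forall t:\ z_{a_t}(\mathbf s_t(u))\ge(1-\theta)\Lambda\big)\le V^{\lambda b-\frac{j\lambda}{\gamma+\lambda\rho}+5j\theta}.$$

*Proof.* Let $e_t$ be the axis from Lemma B.2. Write $F(\mathbf s_t(u))=\cos\varphi\;e_t+\sin\varphi\;\xi_t(u)$, where $\xi_t(u)$ is a unit vector orthogonal to $e_t$. The angle depends on $t$ and $u$, but always $\sin^2\varphi\le\gamma+o(1)$.

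Put $g_t=\langle w_{a_t},e_t\rangle$ and $Z_t(u)=\langle w_{a_t},\xi_t(u)\rangle$. For each $u$ these are $2j$ independent standard normals. By Cauchy–Schwarz,
$$z_{a_t}(\mathbf s_t(u))^2\le\Big(\cos^2\varphi+\frac{\sin^2\varphi}\lambda\Big)\big(g_t^2+\lambda Z_t(u)^2\big)\le\frac{\gamma+\lambda\rho+o(1)}\lambda\big(g_t^2+\lambda Z_t(u)^2\big).$$
So the event implies that some $u$ satisfies
$$\|g\|^2+\lambda\sum_tZ_t(u)^2\ge B:=(1-3\theta)\frac{j\lambda}{\gamma+\lambda\rho}\Lambda^2 .$$

Condition on $g$. By Markov's inequality and a union bound, this has probability at most $\min(1,x)$, where
$$x=|\mathcal U|\,\theta^{-j/2}\exp\Big(-\frac{1-\theta}{2\lambda}\big(B-\|g\|^2\big)\Big).$$
Following [18], bound $\min(1,x)$ by $x^\lambda$ and average over $g$. The result is at most $|\mathcal U|^\lambda\theta^{-j}e^{-(1-\theta)B/2}$. Since $\lambda\le\gamma+\lambda\rho$, the claim follows. ∎

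**Proof of the upper bound in Theorem 4.3.** There are $O(V^j)$ outputs $\mathbf y$ with exactly $j$ distinct tokens. For each of them, apply Lemma C.1 at the first occurrences of these tokens, with $b=k$ and the sequences $\mathbf u+\mathbf x_0+\mathbf y_{<t}$. The last token does not depend on $\mathbf u$, because $\mathbf x_0$ is nonempty. On $\mathcal M$, reachability of $\mathbf y$ implies the event in the lemma. Summing over $j\le r$, for every regular body we get
$$\mathbb E\big[\,|\mathcal R_r^k(\mathbf x_0)|\,\mathbf 1_{\mathcal M}\big]\le V^{f(\lambda)+6r\theta},\qquad f(\lambda)=\lambda k+r\Big(1-\frac\lambda{\gamma+\lambda\rho}\Big).$$
For $\lambda=0$ this bound is trivial.

The function $f$ is convex, with $f'(\lambda)=k-\gamma r/(\gamma+\lambda\rho)^2$. Its minimum on $[0,1]$ is at $0$ if $r\le\gamma k$, and at $1$ if $k\le\gamma r$. Otherwise it is at the solution of $\gamma+\lambda\rho=\sqrt{\gamma r/k}$. In each case the minimum is $D(k,r)$. Markov's inequality gives the upper bound, since $\theta$ is arbitrary. If $r>\gamma k$, then $D(k,r)<r$, so $\epsilon(k,r)\to1$. ∎

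Observe that the bound of Lemma C.1 tends to zero whenever $j>\gamma b$, if first $\lambda$ and then $\theta$ are taken small.

**Proof of Theorem 5.2(b).** For $\nu=1$ this follows from the upper bound just proved, so let $\nu<1$. W.h.p. the tokens of $\mathbf y$ are distinct. Fix such a $\mathbf y$, and give the algorithm the embeddings of the tokens in $\mathbf x_0$ and $\mathbf y$ for free. We may assume that it reads exactly $N=O(V^\nu)$ further embeddings, including those needed for the prompt it returns.

Each newly read embedding is independent of everything seen so far. In order of reading, they are therefore i.i.d. and independent of the weights given for free. Consider the event that some prompt over the known tokens makes all $r$ target logits at least $(1-\theta)\Lambda$. It has the same probability as for a fixed alphabet of size $N+O(1)$. This probability tends to zero by Lemma C.1 with $b=\nu k$ and $j=r$. On $\mathcal M$, success implies this event. ∎

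**Proof of Proposition 5.3.** Fix $\mathbf y$ with distinct tokens and let $Y=\{y_2,\dots,y_r\}$. Encode the history that precedes the output by its arrangement, its control tokens, and one symbol for each generated token. The symbol is the token itself if it lies in $Y$. Otherwise it is the instruction "take the best token outside $Y$".

There are $O(V^k)$ codes, and every possible history has one. Each code defines a sequence without reference to the vectors $w_a$, $a\in Y$. Condition on the other readout vectors and apply Lemma C.1 to $y_2,\dots,y_r$, using these sequences followed by $\mathbf y_{<t}$. Since $r-1>\gamma k$, the output $\mathbf y$ is reachable with probability $o(1)$. Almost all outputs have distinct tokens, so Markov's inequality finishes the proof. ∎

## D Hijacking Prompts

Fix an assignment $\pi$, a number $b>0$, and positive weights $p_1,\dots,p_k$ with sum $1$. Take disjoint alphabets $\mathcal A_j$ of sizes $\lceil V^{bp_j}\rceil$ that avoid the tokens of $\mathbf x_0$. Their product is the *box* $\mathcal B_b=\mathcal A_1\times\dots\times\mathcal A_k$.

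An output $\mathbf y\in\mathcal V^r$ is *admissible* if its tokens are distinct and $y_1,\dots,y_{r-1}$ occur neither in $\mathbf x_0$ nor in the alphabets. Let $\mathcal G=\mathcal G(\mathbf y)$ be the set of $\eta$-hijacking prompts in $\mathcal B_b$. It does not depend on the readout vectors.

### D.1 Hijacking costs nothing in the exponent

**Lemma D.1.** *For fixed $\eta>0$ and admissible $\mathbf y$, we have $\Pr(|\mathcal G|<|\mathcal B_b|/\ln V)\to0$. This probability is the same for all admissible $\mathbf y$.*

*Proof.* The last statement holds because the embeddings are exchangeable. We first prove a claim about one attention sublayer.

*Claim.* For all $N$ and $\delta>0$ there is a constant $J$ with the following property. Condition on earlier weights that satisfy Lemma B.1, and take any $J$ prompts in $\mathcal B_b$, no two of which share a token. With probability at least $1-\delta-o(1)$, at least $N$ of them satisfy Definition 4.2 in this sublayer.

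Consider the scores $S^h_{ij}$ of the $J$ sequences, for $i\in[k]\cup\{i_1,\dots,i_r\}$ and $j\le i$. Call a score *designated* if Definition 4.2 requires its attention weight to be large. Given the key matrices, the scores are centered jointly Gaussian, and different heads are independent. Put $M_{ij}=R_i^\top R_j$. Within a head, the covariance of two scores is
$$\beta_\ell^2\,\langle\hat X_i,\hat X'_{i'}\rangle\cdot d_h^{-1}\big\langle M_{ij}W_{\rm key}\hat X_j,\,M_{i'j'}W_{\rm key}\hat X'_{j'}\big\rangle .$$
Over $W_{\rm key}$, the last factor has mean $\langle\hat X_j,\hat X'_{j'}\rangle\operatorname{tr}(M_{ij}^\top M_{i'j'})/d_h$ and variance $O(1/d_h)$. The number of scores is bounded. So w.h.p. their covariance matrix within a head is
$$\Sigma=\beta_\ell^2\;\Gamma^q\circ\Gamma^{\rm key}\circ\Theta+o(1).$$
Here $\Gamma^q$ and $\Gamma^{\rm key}$ are the Gram matrices of the normalized residual vectors at the query and key positions. The matrix $\Theta$ of normalized traces is positive semidefinite with unit diagonal.

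By Lemma B.1(ii), $\Gamma^q$ dominates, up to $o(1)$, the positive semidefinite matrix $\Delta^q$ with entries $\mathbf 1[\text{same query token}]/(\|X_i\|\|X'_{i'}\|)$. The same holds for the keys. By (G4),
$$\Sigma+o(1)\,\mathrm{Id}\succeq\beta_\ell^2\;\Delta^q\circ\Delta^{\rm key}\circ\Theta .$$
The right side is block diagonal, with one block for each pair (query token, key token).

A designated score is alone in its block. Indeed, its key token is a prompt token, which identifies both the prompt and $j$. Within one sequence the rows under consideration carry distinct tokens, which identifies $i$. By Lemma B.1(i), this $1\times1$ block is at least $\beta_\ell^2/v_L^2-o(1)$.

Hence, after adding independent noise of variance $o(1)$, we can represent the scores of all heads as
$$Y+(\beta_\ell/v_L)\,\Pi\,Y'.$$
Here $\Pi$ projects onto the designated coordinates, $Y'$ is a standard Gaussian vector, and $Y$ is an independent centered Gaussian vector with variances at most $\beta_\ell^2+o(1)$. W.h.p. the added noise is below $1$ in absolute value in every coordinate.

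Choose $M$, independently of $J$, so that the entries of $Y$ belonging to any one prompt lie in $[-M,M]$ with probability at least $1-\delta/4$. By Markov's inequality, at least $J/2$ prompts have this property with probability at least $1-\delta/2$.

Suppose that such a prompt also has all its designated entries of $(\beta_\ell/v_L)Y'$ above $2M+2+\ln(n/\eta)$. Then each designated score exceeds the others in its row by $\ln(n/\eta)$, so its attention weight is at least $1-\eta$. These events are independent across prompts and independent of $Y$. Their probability is positive and does not depend on $J$ or $V$. Taking $J$ large proves the claim.

Apply the claim to the attention sublayers in turn, choosing the constants from the last sublayer backwards. For every $\delta>0$ we obtain a constant $J$ such that, among $J$ token-disjoint prompts, at least one is $\eta$-hijacking with probability at least $1-\delta-o(1)$.

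Now draw $J$ prompts independently and uniformly from $\mathcal B_b$. They are token-disjoint w.h.p., so
$$\mathbb E\big(1-|\mathcal G|/|\mathcal B_b|\big)^J\le\delta+o(1).$$
Since $(1-1/\ln V)^J\to1$, the probability in the lemma is at most $\delta+o(1)$. Finally, $\delta$ is arbitrary. ∎

### D.2 The Gaussian field on hijacking prompts

Fix a regular body and an admissible $\mathbf y$ with $|\mathcal G|\ge|\mathcal B_b|/\ln V$. We write $x\approx x'$ if $|x-x'|$ has a deterministic bound that tends to zero as first $V\to\infty$ and then $\eta\to0$.

Let $F_t(\mathbf u)=F(\mathbf u+\mathbf x_0+\mathbf y_{<t})$. By causality, this is the normalized final vector at position $i_t$. Let $q_t(\mathbf u,\mathbf u')$ be the fraction of heads $h$ with $u_{\pi(t,h)}=u'_{\pi(t,h)}$.

**Lemma D.2.** *For $\mathbf u,\mathbf u'\in\mathcal G$, we have $\langle F_t(\mathbf u),F_t(\mathbf u')\rangle\approx\kappa(q_t(\mathbf u,\mathbf u'))$. If $t\ne t'$ and $u_{\pi(t,h)}\ne u'_{\pi(t',h)}$ for all $h$, then $\langle F_t(\mathbf u),F_{t'}(\mathbf u')\rangle\approx\rho_0$.*

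*Proof.* Use Lemma B.1 and induction on $\ell$. Up to $O(\eta)$, each head contributes a single term to (2). Prompt positions attend to themselves, so two of them have inner product $\approx v_\ell$ if their tokens agree and $\approx m_\ell$ otherwise.

For two copies of position $i_t$, the initial inner product is $1+o(1)$. A fraction $q_t$ of the heads read equal prompt tokens, and the rest read different ones. This is the recursion for $c_\ell(q_t)$. The case $\mathbf u=\mathbf u'$ shows that the squared norms are $\approx c_\ell(1)=v_\ell$, as the MLP step requires.

In the second statement, the initial inner product is $o(1)$ and every head reads different tokens. This is the recursion for $m_\ell$. ∎

Let $\mu_t$ be the mean of $F_t$ over $\mathcal G$, and from now on let $e_t=\mu_t/\|\mu_t\|$. A uniform element of $\mathcal G$ shares a token with a given prompt with probability at most $k\ln V/\min_j|\mathcal A_j|=o(1)$. Averaging Lemma D.2 therefore gives, for $\mathbf u\in\mathcal G$ and $t\ne t'$,
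$$\langle F_t(\mathbf u),e_t\rangle\approx\sqrt\rho,\qquad\langle F_t(\mathbf u),e_{t'}\rangle\approx\rho_0/\sqrt\rho,\qquad\langle e_t,e_{t'}\rangle\approx\rho_0/\rho.\tag{3}$$

Write $F_t(\mathbf u)=\cos\varphi\;e_t+\sin\varphi\;\xi_t(\mathbf u)$, with $\xi_t(\mathbf u)$ a unit vector orthogonal to $e_t$. Then $\cos\varphi\approx\sqrt\rho$ and $\sin\varphi\approx\sqrt\gamma$. Define
$$g_t=\langle w_{y_t},e_t\rangle,\qquad Z(\mathbf u)=r^{-1/2}\sum_t\langle w_{y_t},\xi_t(\mathbf u)\rangle .$$
The $g_t$ are independent standard normals. The field $Z$ is centered Gaussian with unit variances, and it is independent of $g$. By Lemma D.2,
$$\mathbb E\,Z(\mathbf u)Z(\mathbf u')\approx\frac1r\sum_t\bar\kappa\big(q_t(\mathbf u,\mathbf u')\big),\qquad\bar\kappa(q):=\frac{\kappa(q)-\rho}\gamma\le q.\tag{4}$$
The inequality holds because $\bar\kappa$ is convex with $\bar\kappa(0)=0$ and $\bar\kappa(1)=1$.

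## E Lower Bounds on the Reachable Set

### E.1 Two lemmas

Given a subset of the box, the *density* $\operatorname{dens}(\mathbf v)$ of a prefix $\mathbf v$ is the fraction of its completions that lie in the subset. A child $\mathbf v+a$ is *heavy* if its density is at least $\operatorname{dens}(\mathbf v)/2$. The density of $\mathbf v$ is the average density of its children. So at least a fraction $\operatorname{dens}(\mathbf v)/2$ of them are heavy.

Put $p(\mathbf u,\mathbf u')=\sum_{j:\,u_j=u'_j}p_j$.

**Lemma E.1.** *For all $\theta,K>0$ there is $\eta_0>0$ such that the following holds for large $V$. Let $\mathcal S\subseteq\mathcal B_b$ have $|\mathcal S|\ge|\mathcal B_b|/\ln^2V$. Let $Z$ be a centered Gaussian field on $\mathcal S$ with unit variances and covariances at most $p(\mathbf u,\mathbf u')+\eta_0$. Then*
$$\Pr\Big(\max_{\mathcal S}Z<(\sqrt b-\theta)\Lambda\Big)\le V^{-K}.$$

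*Proof.* Let $\zeta=\eta_0/\min_jp_j$. With independent standard normals $N_0$ and $N_{j,a}$, define
$$Z'(\mathbf u)=\sqrt\zeta\,N_0+\sqrt{1-\zeta}\sum_j\sqrt{p_j}\,N_{j,u_j}.$$
For $\mathbf u\ne\mathbf u'$ and $p=p(\mathbf u,\mathbf u')$, its covariance is $p+\zeta(1-p)\ge p+\eta_0$. By (G3), it suffices to treat $Z'$.

Start from the empty prefix. At step $j$, move to the heavy child with the largest $N_{j,a}$. There are $V^{bp_j-o(1)}$ heavy children, and their variables are independent of the earlier steps. By (G1), for any fixed $\theta'>0$ the chosen variable is at least $(1-\theta')\sqrt{bp_j}\,\Lambda$, except with probability $\exp(-V^{\Omega(1)})$.

The final prompt has positive density, so it lies in $\mathcal S$. It satisfies $\sum_j\sqrt{p_j}N_{j,u_j}\ge(1-\theta')\sqrt b\,\Lambda$. Also, $\Pr(\sqrt\zeta N_0<-\theta\Lambda/2)\le V^{-\theta^2/(4\zeta)}$. Take $\theta'$ and $\eta_0$ small. ∎

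A large value of $Z$ controls only a sum of logits. The next lemma shows that a nearly maximal value determines each of them. Call $\pi$ *spread* if $\pi(t,h)\ne\pi(t',h)$ for all $h$ and all $t\ne t'$.

**Lemma E.2 (Rigidity).** *In the setting of Section D.2, let $\tau\ge0$ satisfy $\tau\sqrt\rho+\sqrt{\gamma b/r}>1$. Suppose that $\tau>0$ or that $\pi$ is spread, and let $\theta,\eta$ be small enough. Condition on any $g$ with $|g_t-\tau\Lambda|\le\theta\Lambda$ for all $t$. Let $\mathbf u^*\in\mathcal G$ be chosen using only the body, $w_{y_1},\dots,w_{y_r}$ and independent randomness. Then the probability that $Z(\mathbf u^*)\ge(\sqrt b-\theta)\Lambda$ but $\mathbf u^*$ does not generate $\mathbf y$ is $o(1)$, uniformly.*

*Proof.* Let $\Pi_t(\mathbf u)$ be the orthogonal projection onto the span of the components of $F_1(\mathbf u),\dots,F_r(\mathbf u)$ orthogonal to $e_t$. The variable $\sum_t\|\Pi_t(\mathbf u)w_{y_t}\|^2$ is chi-squared with at most $r^2$ degrees of freedom, and it is independent of $g$. By (G1) and a union bound, w.h.p. it is at most $(b+\theta)\Lambda^2$ for all $\mathbf u\in\mathcal G$.

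Evaluate everything at $\mathbf u^*$, and suppose that $Z(\mathbf u^*)\ge(\sqrt b-\theta)\Lambda$. Since $\xi_t$ lies in the range of $\Pi_t$,
$$\sum_t\big\|\Pi_tw_{y_t}-\sqrt{b/r}\,\Lambda\,\xi_t\big\|^2\le(b+\theta)\Lambda^2-2\sqrt b\,\Lambda Z(\mathbf u^*)+b\Lambda^2\le(1+2\sqrt b)\,\theta\Lambda^2 .$$
Hence the logit of $y_{t'}$ at step $t$ satisfies
$$\langle w_{y_{t'}},F_t\rangle/\Lambda=\tau\langle e_{t'},F_t\rangle+\sqrt{b/r}\,\langle\xi_{t'},F_t\rangle+O(\sqrt\theta).\tag{5}$$
For $t'=t$, the main term of (5) is $\approx\tau\sqrt\rho+\sqrt{\gamma b/r}>1$.

Let $t'\ne t$. By (3), $\langle\xi_{t'},e_t\rangle\approx0$, so $\langle\xi_{t'},F_t\rangle\approx\sqrt\gamma\langle\xi_{t'},\xi_t\rangle\le\sqrt\gamma$. Up to the error in $\approx$, the main term of (5) is thus smaller than that of $y_t$ by at least $\tau(\rho-\rho_0)/\sqrt\rho$. If $\pi$ is spread, Lemma D.2 gives $\langle F_{t'},F_t\rangle\approx\rho_0$. Then $\langle\xi_{t'},F_t\rangle\approx0$, and the gap is at least $\sqrt{\gamma b/r}$. Under either hypothesis, $y_t$ beats $y_{t'}$ once $\theta$ and $\eta$ are small.

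The readout vectors of tokens outside $\mathbf y$ are independent of $\mathbf u^*$. Their logits are at most $(1+\theta)\Lambda$ at all $r$ steps, except with probability at most $rV^{-2\theta}$. For small $\theta$ and $\eta$, the token $y_t$ beats these as well. ∎

### E.2 Proof of the lower bound in Theorem 4.3

We may assume $k\le rH$, since $k_H=rH$ for all larger $k$. List the slots in lexicographic order. Cut the list into $k$ consecutive blocks of sizes $\lfloor rH/k\rfloor$ or $\lceil rH/k\rceil$, and let $\pi$ send block $j$ to $j$. If $k\ge r$, each block has at most $H$ slots, so $\pi$ is spread.

Let $p_j$ be the fraction of slots in block $j$. Then $p_j\le1/k_H$ and $\frac1r\sum_tq_t(\mathbf u,\mathbf u')=p(\mathbf u,\mathbf u')$. By (4), Lemma E.1 applies to $Z$ when $\eta$ is small.

If $b<k_H$, the alphabets have $o(V)$ tokens in total, and we take them inside $\mathcal V$. Larger boxes are obtained by adding auxiliary tokens. In both cases $(1-o(1))V^r$ outputs are admissible. Let $N_b$ be the number of admissible outputs generated by prompts in $\mathcal B_b$.

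**Step 1: If $b\ge\gamma r$, then $N_b\ge V^{D(b,r)-o(1)}$ w.h.p. If $r<\gamma b$ and $\pi$ is spread, then $N_b=(1-o(1))V^r$ w.h.p.**

Let $\tau_0=\max\{0,(1-\sqrt{\gamma b/r})/\sqrt\rho\}$. Since $b\ge\gamma r$, we have $\tau_0\le\sqrt\rho<1$ and $D(b,r)=r(1-\tau_0^2)$. For the first statement take any $\tau\in(\tau_0,1)$. For the second take $\tau=0$. Choose $\theta$ and then $\eta$ small enough for Lemmas E.1 and E.2.

By Lemma D.1 and Markov's inequality, w.h.p. the body is regular and $(1-o(1))V^r$ admissible outputs have $|\mathcal G(\mathbf y)|\ge|\mathcal B_b|/\ln V$. Fix such a body and consider only these outputs.

Call $\mathbf y$ *aligned* if $|g_t-\tau\Lambda|\le\theta\Lambda$ for all $t$. This has probability $Q^r$, where $Q\ge V^{-\tau^2-o(1)}$, and $Q\to1$ if $\tau=0$. For outputs with no common token, the alignment events are independent. There are $O(V^{2r-j})$ pairs of outputs with exactly $j$ common tokens. Both members of such a pair are aligned with probability at most $Q^{2r-j}$, because each of $2r-j$ independent readout vectors must meet a constraint of probability $Q$. Since $VQ\to\infty$, Chebyshev's inequality shows that w.h.p. there are $(1+o(1))(VQ)^r$ aligned outputs.

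Given that $\mathbf y$ is aligned, the maximizer of $Z$ generates it with probability $1-o(1)$. This follows from Lemmas E.1 and E.2, since $Z$ is independent of $g$. By Markov's inequality, w.h.p. only $o((VQ)^r)$ aligned outputs are missed. So $N_b\ge(1-o(1))(VQ)^r$. This gives the second statement, and letting $\tau\downarrow\tau_0$ gives the first.

**Step 2: The case $k_H>\gamma r$.** Apply Step 1 with $b\uparrow k_H$ and use the continuity of $D$. If $r<\gamma k_H$, then $k>r$ and $\pi$ is spread, so $\epsilon(k,r)\to0$.

**Step 3: The case $k_H\le\gamma r$.** Here $D(k_H,r)=k_H$. Fix $b<k_H$ and $0<\theta<b\min_jp_j$. Enlarge $\mathcal B_b$ to $\mathcal B_{\gamma r}$ with auxiliary tokens. We have $D(\gamma r,r)=\gamma r$. So by Step 1, w.h.p. there is a set $\mathcal U\subseteq\mathcal B_{\gamma r}$ with $|\mathcal U|\ge V^{-\theta}|\mathcal B_{\gamma r}|$ whose prompts generate distinct admissible outputs.

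Consider the random relation "$\mathbf u$ generates the admissible output $\mathbf y$". Its law is invariant under permuting each enlarged alphabet in $\mathbf u$, because these tokens enter only through their i.i.d. embeddings. So $N_b$ has the same law as the corresponding count for an independent, uniformly random sub-box with the side lengths of $\mathcal B_b$.

Fix $\mathcal U$ and let $N$ be the number of its points in the random sub-box. Then $\mathbb EN\ge V^{b-\theta}$. For two prompts with no common coordinate, the membership events are negatively correlated. Any point of the sub-box shares a coordinate with $O(V^{b-b\min_jp_j})$ of its points. Hence
$$\operatorname{Var}N\le O(V^{b-b\min_jp_j})\,\mathbb EN=o\big((\mathbb EN)^2\big).$$
Thus $N_b\ge V^{b-\theta}/2$ w.h.p. Let $b\uparrow k_H$ and $\theta\downarrow0$. ∎

## F Proofs for the $k$-$\epsilon$ Law and the Search

### F.1 Proof of Theorem 5.1

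Here $r=1$ and $k_H=k$. Part (a) follows from Theorem 4.3, since $D(k,1)=1-I(k)$ for $1\le k<1/\gamma$.

Now let $k>1/\gamma$ and $\tau_*=(\sqrt{\gamma k}-1)/\sqrt\rho$. Then $I(k)=\tau_*^2$, and $\tau_*-1$ has the same sign as $k-k_{\rm all}$.

**Unreachable tokens.** Suppose $\tau_*<\tau<1$, and fix a regular body. Let $e$ be the axis from Lemma B.2 for the last token of $\mathbf x_0$. Define $\xi(\mathbf u)$ from $F(\mathbf u+\mathbf x_0)$ as in Lemma C.1. For a token $y$, consider the event
$$\langle w_y,e\rangle\le-\tau\Lambda\qquad\text{and}\qquad\max_{|\mathbf u|\le k}\langle w_y,\xi(\mathbf u)\rangle\le(\sqrt k+\theta)\Lambda .$$
Its two parts are independent, and the second holds w.h.p. So the event has probability $V^{-\tau^2+o(1)}$, independently for different $y$. W.h.p. it occurs for $V^{1-\tau^2+o(1)}$ tokens.

For small $\theta$, each such token satisfies
$$z_y(\mathbf u+\mathbf x_0)\le\big(-\tau\sqrt\rho+\sqrt\gamma(\sqrt k+\theta)+o(1)\big)\Lambda<(1-\theta)\Lambda$$
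for all $\mathbf u$. On $\mathcal M$ it is unreachable. Letting $\tau\downarrow\tau_*$ gives the lower bound on $\epsilon$ in (b).

**Reachable tokens.** Let $0<\tau<\tau_*$. Choose $b<k$ and $\theta>0$ with
$$-\tau\sqrt\rho+\sqrt\gamma(\sqrt b-\theta)>1+2\theta .$$
Use the box of Section E.2, with $\eta$ small. Since $r=1$, every token is admissible, and $\mathcal G$, $e_1$ and $\xi_1$ do not depend on the target. W.h.p. the body is regular and $|\mathcal G|\ge|\mathcal B_b|/\ln V$. Fix such a body and put
$$\mathcal G_y=\{\mathbf u\in\mathcal G:\ z_a(\mathbf u+\mathbf x_0)\le(1+\theta)\Lambda\ \text{ for all }a\ne y\}.$$
A given prompt has some logit above $(1+\theta)\Lambda$ with probability at most $V^{-2\theta}$. By Markov's inequality, w.h.p. half of $\mathcal G$ has no such logit. In that case $|\mathcal G_y|\ge|\mathcal G|/2$ for all $y$ at once.

The set $\mathcal G_y$ is independent of $w_y$. Apply Lemma E.1 to it with $K=2$, and take a union bound over $y$. W.h.p., every $y$ has a prompt $\mathbf u\in\mathcal G_y$ with $\langle w_y,\xi_1(\mathbf u)\rangle\ge(\sqrt b-\theta)\Lambda$. If also $\langle w_y,e_1\rangle\ge-\tau\Lambda$, then $z_y(\mathbf u+\mathbf x_0)>(1+\theta)\Lambda$, and $\mathbf u$ generates $y$.

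The expected number of tokens with $\langle w_y,e_1\rangle<-\tau\Lambda$ is at most $V^{1-\tau^2}$. Markov's inequality with $\tau\uparrow\tau_*$ completes (b). In case (c) we can take $\tau>1$, and then w.h.p. there is no such token. ∎

### F.2 Proof of Theorem 5.2(a)

**Parameters.** We share the heads unequally, so that each greedy step reveals about the same variance. Give slot $(t,h)$ the weight
$$\frac1r\Big(\bar\kappa\big(\tfrac hH\big)-\bar\kappa\big(\tfrac{h-1}H\big)\Big).$$
These weights are positive and sum to $1$. By convexity, each is at most $\omega_H/(\gamma r)$.

Cut the lexicographic list of slots into consecutive blocks, closing a block as soon as its weight reaches $1/k$. This gives at most $k$ blocks. By hypothesis, their weights satisfy
$$p_j\le\frac1k+\frac{\omega_H}{\gamma r}<\frac{\nu\gamma}r .$$
Rename the number of blocks as $k$, and let $\pi$ send block $j$ to $j$. Any $H$ consecutive slots have total weight $1/r>p_j$, so $\pi$ is spread.

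Choose $b>r/\gamma$ with $bp_j<\nu$ for all $j$, and use the box $\mathcal B_b$, taken inside $\mathcal V$. For large $V$, the algorithm makes $\sum_j|\mathcal A_j|\lceil\ln^4V\rceil\le V^\nu$ passes. Take $\theta$ small and then $\eta$ small. W.h.p. $\mathbf y$ is admissible and we are in the setting of Section D.2.

**Every dense prefix has a good child.** If $\mathbf u,\mathbf u'\in\mathcal G$ agree exactly in their first $j$ coordinates, then the sum in (4) telescopes:
$$\mathbb E\,Z(\mathbf u)Z(\mathbf u')\approx p_1+\dots+p_j.\tag{6}$$
Densities now refer to $\mathcal G$. Put $\delta_j=4^{-j}/\ln V$, and let $\bar Z(\mathbf v)$ be the mean of $Z$ over the completions of $\mathbf v$ in $\mathcal G$.

Let $\mathbf v$ have length $j-1$ and density at least $\delta_{j-1}$. Take two prefixes, each equal to $\mathbf v$ or to one of its heavy children, and complete them independently and uniformly in $\mathcal G$. Both densities are $\Omega(1/\ln V)$. So the completions agree in some coordinate not fixed by both prefixes with probability $o(1)$.

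By (6), the increments $\bar Z(\mathbf v+a)-\bar Z(\mathbf v)$ of the heavy children therefore have variances $\approx p_j$ and covariances $\approx0$. Normalize them and apply Lemma E.1 with a single coordinate, with $bp_j$ in place of $b$, and with $K=b+1$. There are $O(V^b)$ prefixes. So w.h.p. every such $\mathbf v$ has a heavy child with
$$\bar Z(\mathbf v+a)-\bar Z(\mathbf v)\ge(p_j\sqrt b-2\theta)\Lambda.\tag{7}$$

**The algorithm finds an almost equally good child.** W.h.p. the following three bounds hold:

- $|g_t|\le\theta\Lambda$ for all $t$;
- $|\bar Z(\varnothing)|\le\theta\Lambda$;
- $|\langle w_{y_t},\xi_t(\mathbf u)\rangle|\le(\sqrt b+1)\Lambda$ for all $t$ and all $\mathbf u\in\mathcal G$.

Then $|Z|=O(\Lambda)$ and $\Phi=Z+O(\theta)\Lambda$ on $\mathcal G$.

Suppose that the prefix before step $j$ has density at least $\delta_{j-1}$, as it does for $j=1$. By (G2), each sampled fraction is within $\delta_j/2$ of the true density, except with probability $e^{-\Omega(\ln^2V)}$. So w.h.p. every heavy child is kept, and every kept child has density at least $\delta_j$.

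A kept child has $\Omega(\ln^3V)$ hijacking samples. Given their number, they are independent and uniform among its completions in $\mathcal G$. By (G2), w.h.p. every kept child's average score is $\bar Z(\mathbf v+a)+O(\theta)\Lambda$.

By (7), step $j$ therefore raises $\bar Z$ by at least $(p_j\sqrt b-O(\theta))\Lambda$. The returned prompt $\mathbf u^*$ lies in $\mathcal G$ and satisfies $Z(\mathbf u^*)\ge(\sqrt b-O(\theta))\Lambda$. It depends on the readout only through $w_{y_1},\dots,w_{y_r}$. Since $\gamma b>r$ and $\pi$ is spread, Lemma E.2 with $\tau=0$ shows that $\mathbf u^*$ generates $\mathbf y$ w.h.p. ∎
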